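\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{nb}{Remark}

\begin{document}

\title{On the Input Needed to Generate Dependent Interspike Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional firing rate that depends on past interspike intervals (ISIs) may reflect a memory of the neuron or the fluctuations of an unobserved input. We show that, with an absolute refractory period $\delta>0$, spike times cannot exclude the second explanation. Consider a stationary ergodic spike train whose conditional firing rate, after the refractory period, is positive, smooth and has exponentially fading memory. It has exactly the law of a Poisson neuron with dead time $\delta$, driven without feedback by a bounded stationary input. For a class of dependent Markov ISIs, the least bound on the input is of exact order $1/\delta$ as $\delta\to0$. For exponential ISIs coupled by a Farlie--Gumbel--Morgenstern copula with parameter $\alpha$, a bounded input exists if and only if $|\alpha|<1$. It must exceed $0.278/\delta$ for every $\alpha>0$, however small.

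\medskip
\noindent\textit{Keywords:} Conditional firing rate; Markov ISIs; Refractory period; Cox process.
\end{abstract}

\section{Introduction}

Serial dependence of ISIs is observed in many neurons \citep{Fark} and has two usual explanations. The neuron may remember its own spikes, through adaptation \citep{Muller} or delayed feedback \citep{KV}. Alternatively, it may receive a temporally correlated input \citep{Lindner}.

\citet{BPS} describe the dependence through the conditional firing rate, which they estimate when the ISIs form a Markov chain. Their running example has exponential ISIs with a refractory period, coupled by a copula. In discussing experimental data they leave both explanations open. We ask whether the conditional firing rate, if it were known exactly, could rule out the input as the only source of dependence. If it cannot, we ask how strong that input has to be.

Without refractoriness, a memoryless neuron with random input produces a Cox process, and this is a severe restriction. \citet{Mecke} showed that a Cox process must be an independent thinning for every retention probability. \citet{Kingman} determined the renewal processes that are Cox. Recently \citet{Petrillo} proved that a stationary linear Hawkes process with a continuous nonzero kernel is Cox only when the kernel is exponential. For Poisson neurons with a dead time, the work known to us computes the response to a given input \citep[e.g.][]{Deger}.

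\citet{AGH} stress that the division of variability between rate and spiking noise is not identifiable without constraints. In our setting such an ambiguity is immediate if infinitely strong pulses are allowed, since the spike train can then serve as its own input. A bounded input, however, can neither force a spike nor learn when one has occurred.

We prove that a refractory period of any positive length makes a bounded input sufficient for a large class of conditional firing rates. The representation is exact, and the dependence may be strong and of either sign. For Markov ISIs we also find the order of the least bound. To our knowledge these results are new.

The construction borrows three ideas. Writing an interacting system as a mixture of simpler ones is in the spirit of \citet{ES}. Inverting a thinning by inclusion--exclusion, and proving positivity at low density, is the method of \citet{AS} and \citet{KLS} for realizing correlation functions. The positivity itself comes from an invariant cone for transfer operators, as in \citet{Liverani}. Here the random position of each spike within an input pulse has to be inverted as well.

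Section \ref{S2} introduces the spike trains and the neuron. Section \ref{S3} states the representation theorem. Section \ref{S4} concerns the size of the input for Markov ISIs, and Section \ref{S5} treats the example of \citet{BPS}. The proofs are in the appendices.

\section{Definitions of the firing rate and of the input}
\label{S2}

A spike train $N$ is a simple point process on $\R$. Its past at time $t$ is described by the ages $u_1<u_2<\dots$ of the preceding spikes. We consider conditional firing rates, i.e.\ conditional intensities given the whole past of $N$, of the form
\begin{equation}\label{rate}
\lambda^*(t)=\one\{u_1\ge\delta\}\,\exp H(u_1,u_2,\dots).
\end{equation}
We specify $H$ on finite pasts $u=(u_1,\dots,u_n)$, including the empty one, as a smooth function on each closed cone $0\le u_1\le\dots\le u_n$. The effect of the oldest spike is
\[
\Delta H(u)=H(u_1,\dots,u_n)-H(u_1,\dots,u_{n-1}).
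\]
We say that $H$ has \emph{fading memory} if there are $K\ge1$, $\gamma>0$ and $0<\theta\le1$ such that
\begin{equation}\label{fade}
|\partial^\beta\Delta H(u)|\le K^{1+|\beta|}\,\theta^n e^{-\gamma u_n},
\qquad n\ge1,\quad \beta\in\{0,1,2\}^n .
\end{equation}
A configuration is \emph{separated} if its gaps are at least $\delta$. On an infinite separated past, $H$ is the limit of its values on finite ones, which exists by \eqref{fade}.

\begin{example}[Post-spike filters]\label{glm}
Let $H(u)=H_0+\sum_ik(u_i)$, with $k$ smooth and $k,k',k''$ exponentially decaying. Then \eqref{fade} holds with $\theta=1$. This is a generalized linear model of the kind used by \citet{Truccolo}. The choice $k(u)=-ce^{-\gamma u}$ describes spike-frequency adaptation.
\end{example}

\begin{example}[Markov ISIs with refractory period]\label{markov}
Let the ISIs be $T_i=\delta+Y_i$, where $(Y_i)$ is the stationary Markov chain with transition density
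\begin{equation}\label{kernel}
f(y|x)=e^{-\rho y}g(e^{-x},e^{-y}),\qquad x,y\ge0 .
\end{equation}
Here $\rho>0$, and $g$ is smooth and strictly positive on $[0,1]^2$. This includes exponential marginals joined by any copula whose density is smooth and positive on the closed square. The chain satisfies Doeblin's condition, so the associated stationary spike train $N_\delta$ is ergodic.

Put $p=e^{-x}$ and $v=e^{-y}$. The conditional hazard rate is
\[
g(p,v)\Big/\int_0^\infty e^{-\rho w}g(p,ve^{-w})\,dw .
\]
It is smooth, positive and equal to $\rho$ when $v=0$. Its logarithm can therefore be written $\log\rho+vk_1(v)+pvk_2(p,v)$, with smooth $k_1,k_2$ that we extend to $\R$ and $\R^2$. Substitute $v=e^{\delta-u_1}$ and $p=e^{\delta+u_1-u_2}$. Take the three summands as $H(\emptyset)$, $\Delta H(u_1)$ and $\Delta H(u_1,u_2)$, and let $\Delta H=0$ for $n\ge3$. Since $pv=e^{2\delta-u_2}$, condition \eqref{fade} holds with $\gamma=1$ and $\theta=1/2$. The constant $K$ can be chosen uniformly for $\delta\le1$.
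\end{example}

We now define a neuron whose only memory is its refractory period. Let $\mathcal X_\Lambda=\{r\in L^\infty(\R):0\le r\le\Lambda\}$, which is compact and metrizable in the weak$^*$ topology. Given $r\in\mathcal X_\Lambda$, draw a Poisson process of rate $r$. Accept its point $t$ as a spike if there is no spike in $(t-\delta,t)$, in which case we call the neuron \emph{ready} at $t$. The rule determines the spikes uniquely, because the Poisson process has gaps longer than $\delta$ arbitrarily far in the past. We denote their law by $Q_r$.

An \emph{input bounded by $\Lambda$} is a stationary random element $X$ of $\mathcal X_\Lambda$. It \emph{generates} $N$ if the law of $N$ is $\e\,Q_X$. Thus the whole input is drawn first, and the spikes have no influence on it.

\section{Generation of a prescribed conditional firing rate}
\label{S3}

\begin{theo}\label{main}
Let $\delta>0$. Let $N$ be a stationary ergodic spike train with conditional firing rate \eqref{rate}, where $H$ satisfies \eqref{fade}. Then $N$ is generated by an ergodic input bounded by some $\Lambda<\infty$.

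If $\theta<1$ and $\delta\le1$, one can take $\Lambda=C/\delta$, where $C$ depends only on $K$, $\gamma$, $\theta$ and $H(\emptyset)$.
\end{theo}

The proof is in Appendix \ref{B}. A law on separated configurations with density proportional to $\prod_iz(t_i)$ is always a response $Q_r$, with $r\le z$. It is therefore enough to write the likelihood of $N$ as a positive mixture of such products. We divide time into cells of length at most $\delta$, so that no cell holds two spikes. This gives an explicit signed mixture of rectangular pulses. The main step is to show that its weights are positive when the pulses are short and high.

\begin{nb}
For the input of Theorem \ref{main},
\[
\lambda^*(t)=\one\{u_1\ge\delta\}\,\e[X(t)\mid\text{spikes before }t].
\]
An estimate of the conditional firing rate can thus be read equally well as an estimate of the posterior mean of an input. Every statistic of the spike times has the same distribution under the two descriptions. This applies to the validation algorithm of \citet{BPS}, and to any test meant to detect the adaptation of Example \ref{glm}.
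\end{nb}

\section{The size of the input for Markov ISIs}
\label{S4}

Fix a transition density \eqref{kernel}. Let $\Lambda(\delta)$ be the infimum of the bounds of the inputs that generate $N_\delta$, with $\inf\emptyset=\infty$. The mean firing rate of $N_\delta$ stays bounded as $\delta\to0$, but the input does not.

\begin{theo}\label{order}
We have $\Lambda(\delta)<\infty$ for every $\delta>0$. If $f(y|x)$ depends on $x$, then
\[
0<\liminf_{\delta\to0}\delta\Lambda(\delta)\le\limsup_{\delta\to0}\delta\Lambda(\delta)<\infty .
\]
\end{theo}

The proof is in Appendix \ref{C}. The quantity $\delta\Lambda$ is the mean number of Poisson points that the peak input delivers in one refractory period. Dependent Markov ISIs need this number to stay away from zero, and a bounded number suffices. In particular the order $1/\delta$ in Theorem \ref{main} cannot be improved.

\section{Application to exponential ISIs}
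\label{S5}

Let $T_i=\delta+Y_i$, where the $Y_i$ are unit exponentials forming a Markov chain with the Farlie--Gumbel--Morgenstern copula. Then
\begin{equation}\label{fgm}
f(y|x)=e^{-y}\{1+\alpha\,b(x)b(y)\},\qquad b(y)=2e^{-y}-1,\qquad|\alpha|\le1 .
\end{equation}
Write $\Lambda_\alpha(\delta)$ for the corresponding infimum.

\begin{theo}\label{example}
Let $\delta>0$.
\begin{enumerate}
\item[(i)] $\Lambda_\alpha(\delta)$ is finite if and only if $|\alpha|<1$. If an input bounded by $\Lambda$ generates the train, then
\begin{equation}\label{blow}
(1-|\alpha|)\,\Lambda e^{(\Lambda-1)\delta}\ge1 .
\end{equation}
\item[(ii)] $\Lambda_0(\delta)=1$. For every $\alpha>0$, however, $\delta\Lambda_\alpha(\delta)\ge a_*$, where $a_*=0.278\ldots$ solves $ae^{a+1}=1$.
\end{enumerate}
\end{theo}

The proof is in Appendix \ref{D}. Example 2 of \citet{BPS} has $\alpha=1$, so no bounded input generates it. After an ISI close to $\delta$, its conditional firing rate stays close to $2$ for a very long time before relaxing to $1$. Hence a uniform loss of memory, such as \eqref{fade}, cannot simply be dropped from Theorem \ref{main}.

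Part (ii) shows that, for small $\delta$, the least input is discontinuous at independence. Suppose that the exponential part of the ISIs has mean $100$ ms and that $\delta=2$ ms. Independent ISIs are generated by a constant input of $10$ Hz. Any $\alpha>0$ requires peaks above $139$ Hz.

\section{Conclusions}

With an absolute refractory period, a smooth positive conditional firing rate with fading memory is compatible with a neuron that has no further memory. To attribute such dependence to the neuron, one needs information besides the spike times. Theorems \ref{order} and \ref{example} identify information that can suffice for Markov ISIs, namely an upper bound on the input that is small compared with $1/\delta$.

The input we construct is a mathematical one, and we do not claim that it is physiological. We have not determined whether $\delta\Lambda(\delta)$ converges, and we do not claim that $a_*$ is optimal. Conditional firing rates that rise continuously from zero after the refractory period are also left open.

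\appendix

\section{The Poisson neuron with dead time}
\label{A}

\begin{lemma}\label{cont}
The map $r\mapsto Q_r$ is continuous on $\mathcal X_\Lambda$ for convergence in distribution of point processes.
\end{lemma}

\begin{proof}
Weak$^*$ convergence of the rates implies convergence of the Poisson processes. The acceptance rule is continuous at each simple configuration that has gaps longer than $\delta$ arbitrarily far in the past and no two points at distance exactly $\delta$. The limiting Poisson process has these properties almost surely.
\end{proof}

The next lemma is a form of the classical solution of the hard rod gas in an external field \citep{Percus}. All densities of configurations are taken with respect to Lebesgue measure on the sets $t_1<\dots<t_n$, $n\ge0$.

\begin{lemma}\label{rods}
Let $z:[0,L)\to[0,\Lambda]$ be measurable. The law on separated configurations in $[0,L)$ with density proportional to $\prod_iz(t_i)$ equals $Q_r$ for some $r\in\mathcal X_\Lambda$ vanishing outside $[0,L)$.
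\end{lemma}

\begin{proof}
Let $Z(t)$ be the total weight of the separated configurations in $[t,L)$, with $Z=1$ on $[L,\infty)$. Conditioning on the first point gives
\[
Z(t)=1+\int_t^Lz(s)Z(s+\delta)\,ds .
\]
Put $r(t)=z(t)Z(t+\delta)/Z(t)$. Then $r\le z$ and $r=-Z'/Z$ a.e. A ready neuron therefore stays silent on $[s,s')$ with probability $Z(s')/Z(s)$. The density of $Q_r$ telescopes to $\prod_iz(t_i)/Z(0)$.
\end{proof}

We also use the Palm law of $(X,N)$, with a spike at $0$ and expectation $\e^0$. Acceptance of a Poisson point depends only on earlier points. Hence, given $X$ and the spikes in $(-\infty,0]$, the later spikes are those of a neuron with input $X$ that becomes ready at time $\delta$. In particular $(T_1-\delta,\dots,T_k-\delta)$ has density
\begin{equation}\label{palm}
\e^0\prod_{i=1}^kX(l_i)\exp\Big(-\int_{l_{i-1}+\delta}^{l_i}X\Big),
\qquad l_0=0,\quad l_i=l_{i-1}+\delta+y_i .
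\end{equation}
When $\delta=0$, the Palm law of $X$ is its law weighted by $X(0)/\e X(0)$.

\section{Proof of Theorem \ref{main}}
\label{B}

We may assume $\theta<1$. Indeed, if $\theta=1$, take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\delta/2]$ and to $1$ on $[\delta,\infty)$. Multiply $\Delta H(u)$ by $\prod_{i<n}\chi(u_{i+1}-u_i)$, which leaves $H$ unchanged on separated pasts. The new increment vanishes unless $u_n\ge(n-1)\delta/2$, and each variable occurs in at most three of its factors. By Leibniz' rule it satisfies \eqref{fade} with $\gamma/2$ in place of $\gamma$, with $\theta=e^{-\gamma\delta/4}$, and with a larger $K$.

Fix $q\in(\theta,1)$ and $R\in(0,1]$ with $\theta(1+RK)<q$. For $J\subseteq\{1,\dots,n\}$, let $\partial_J$ differentiate once in each $u_j$, $j\in J$. For a function $\phi$ of finite pasts put
\[
|\phi|_u=\sum_JR^{|J|}|\partial_J\phi(u)|,\qquad
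[\phi]=\sup_{n\ge1}\sup_u\,q^{-n}e^{\gamma u_n}|\Delta\phi|_u,\qquad
\|\phi\|=|\phi(\emptyset)|+[\phi].
\]
Let $\mathcal B$ be the Banach space of functions with continuous derivatives $\partial_J\phi$ and $\|\phi\|<\infty$. Leibniz' rule gives $|\phi\psi|_u\le|\phi|_u|\psi|_u$, and summing increments gives $|\phi|_u\le\|\phi\|/(1-q)$. Moreover
\[
\Delta(\phi\psi)(u)=\Delta\phi(u)\,\psi(u)+\phi(u_1,\dots,u_{n-1})\,\Delta\psi(u).
\]
Hence $\|\phi\psi\|\le2\|\phi\|\|\psi\|/(1-q)$. We can therefore estimate $e^\phi$, and $\log(1+\phi)$ for small $\|\phi\|$, by power series in $\mathcal B$.

Write $u+t$ for the past with all ages increased by $t$, and $(s,u+t)$ for that past with a further spike of age $s\le t$. The definitions give
\begin{gather}
[\phi(\cdot+t)]\le e^{-\gamma t}[\phi],\label{shift}\\
\max\big\{[\phi(s,\cdot+t)],\;R\,[\partial_1\phi(s,\cdot+t)]\big\}\le qe^{-\gamma t}[\phi],\label{insert}\\
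|\phi(s)-\phi(\emptyset)|+R|\phi'(s)|\le qe^{-\gamma s}[\phi].\label{single}
\end{gather}
Thus both the passage of time and the arrival of a spike contract $[\,\cdot\,]$.

Put $\dot\phi=\sum_i\partial_i\phi$, with $\dot\phi(\emptyset)=0$. By \eqref{fade} and the choice of $q$ and $R$, both $H$ and $\dot H$ belong to $\mathcal B$. So do $h=e^H$ and $\dot h=\dot Hh$. Let $\rho=h(\emptyset)$ and define
\begin{equation}\label{Gamma}
\Gamma(u)=H(u)+\int_0^\delta h(u+s)\,ds-\int_\delta^\infty\{h(s,u+s)-h(u+s)\}\,ds .
\end{equation}
The last integrand has norm $O(e^{-\gamma s})$ by \eqref{shift}--\eqref{single}. The same is true of the corresponding integrand for $\dot\Gamma$, which is
\[
\dot h(s,u+s)-\partial_1h(s,u+s)-\dot h(u+s).
\]
Consequently
\begin{equation}\label{Bbound}
\|\Gamma\|+\|\dot\Gamma\|\le B,
\end{equation}
where $B$ depends only on $K,\gamma,\theta,H(\emptyset)$ and an upper bound for $\delta$.

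For $t_1<\dots<t_n$ define
\[
W(t_1,\dots,t_n)=\prod_{i=1}^n\exp\Gamma(t_i-t_{i-1},\dots,t_i-t_1),\qquad W(\emptyset)=1 .
\]
Let $P_L$ be the law on separated configurations in $[0,L)$ with density proportional to $W$. Let $P$ be the law of $N$.

\begin{lemma}\label{compare}
There is $C_1$, independent of $L$, such that $P_L$ is at most $C_1$ times the law of the restriction of $N$ to $[0,L)$.
\end{lemma}

\begin{proof}
Given the past at time $0$, the spikes in $[0,L)$ have density
\[
\prod_i\lambda^*(t_i)\exp\Big(-\int_0^L\lambda^*\Big)
\]
\citep[Section 7.2]{DVJ}. Let $p_L$ be this density for the empty past. Let $\lambda_i(t)$, $t\ge0$, be the rate \eqref{rate} computed from $t_1,\dots,t_i$ only, so that $\lambda_0=\rho$. If $u$ is the past just before $t_i$, then \eqref{Gamma} says that
\[
\Gamma(u)=H(u)-\int_0^\infty(\lambda_i-\lambda_{i-1})\,dt .
\]
Summing over $i$, we obtain
\[
p_L=e^{-\rho L}\,W\,\exp\int_L^\infty(\lambda_n-\rho)\,dt .
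\]
The last integral is bounded uniformly: $\lambda_n$ is bounded, and $|\lambda_n(t)-\rho|=O(e^{-\gamma(t-L)})$ for $t\ge L+\delta$. Since $p_L$ is a probability density, the density of $P_L$ is at most a constant times $p_L$.

Now take any separated past at time $0$ with $u_1\ge\delta$. By \eqref{fade}, it changes $H$ and $h$ at time $t$ by $O(e^{-\gamma t})$, uniformly in the spikes after $0$. As $t_i\ge(i-1)\delta$, the conditional density given this past is at least a constant times $p_L$. Such pasts have positive probability, since otherwise $N$ would have no spikes and would always be ready. Averaging over the past completes the proof.
\end{proof}

\begin{lemma}\label{mixture}
There are $\varepsilon,\eta_0>0$, depending only on $B,q,R,\gamma$, with the following property. Let $0<\eta\le\eta_0$, $\Lambda=1/(\varepsilon\eta)$ and $L=m\eta$ with $m$ an integer. Then there is a random function $z:[0,L)\to\{0,\Lambda\}$ such that
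\[
W(t_1,\dots,t_n)=\e\prod_{i=1}^nz(t_i)
\]
for every configuration with at most one point in each cell $[(j-1)\eta,j\eta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a signed mixture.} The state of a cell is either $\emptyset$ or the position $\tau\in[0,\eta]$ of its spike, measured from its left end. To each cell we attach a label $\omega$, which is either $\mathrm{off}$ or a pair $(\pm,s)$ with $s\in[0,\eta]$. Let $\nu$ be the unit mass at $\mathrm{off}$ plus Lebesgue measure on each of the two intervals. The labels stand for the pulses
\[
z_{\mathrm{off}}=0,\qquad z_{+,s}(\tau)=\Lambda\one\{\tau\ge s\},\qquad z_{-,s}(\tau)=\Lambda\one\{\tau<s\}.
\]
For a function $F$ of the state that is $C^1$ on $[0,\eta]$, put
\[
\ell_{\mathrm{off}}F=F(\emptyset)-\frac{F(0)+F(\eta)}{\Lambda},\qquad
\ell_{\pm,s}F=\frac{F(0)+F(\eta)\pm\eta F'(s)}{2\Lambda\eta}.
\]
Direct integration gives
\begin{equation}\label{frame}
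\int\ell_\omega F\,\nu(d\omega)=F(\emptyset),\qquad
\int z_\omega(\tau)\,\ell_\omega F\,\nu(d\omega)=F(\tau).
\end{equation}
Regard $W$ as a function of the cell states $\sigma_1,\dots,\sigma_m$. By \eqref{Bbound} it has continuous mixed derivatives of order at most one in each position. Applying \eqref{frame} in each cell yields
\begin{equation}\label{signed}
W(t_1,\dots,t_n)=\int\prod_iz_\omega(t_i)\;w(\omega)\,\nu^{\otimes m}(d\omega),
\qquad w(\omega)=(\ell_{\omega_1}\otimes\dots\otimes\ell_{\omega_m})W .
\end{equation}
Here $z_\omega$ is the concatenation of the $m$ pulses. The empty configuration shows that $w$ has integral one. It remains to prove that $w>0$.

\emph{Step 2: transfer operators.} For $v\in\mathcal B$ let
\[
M_\emptyset v(u)=v(u+\eta),\qquad M_\tau v(u)=e^{\Gamma(u+\tau)}\,v(\eta-\tau,u+\eta).
\]
These operators carry a function of the past from the right end of a cell to its left end, so that $W=(M_{\sigma_1}\cdots M_{\sigma_m}1)(\emptyset)$. Each $\sigma_j$ occurs in only one factor. Hence
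\[
w(\omega)=(A_{\omega_1}\cdots A_{\omega_m}1)(\emptyset),\qquad
A_\omega v=\ell_\omega(\sigma\mapsto M_\sigma v).
\]
Set $D=(B+1)/(1-q)$ and
\[
\mathcal K=\{e^\phi:\ \phi\in\mathcal B,\ [\phi]\le D\}.
\]
This cone contains $1$ and consists of positive functions. It suffices to show that every $A_\omega$ preserves it.

Let $v=e^\phi\in\mathcal K$. By homogeneity we may take $\phi(\emptyset)=0$. Below, $C$ denotes constants depending only on $B,q,R$, and $\eta\le1$. We have $M_\tau v=e^{\psi_\tau}$, where
\begin{align*}
\psi_\tau(u)&=\Gamma(u+\tau)+\phi(\eta-\tau,u+\eta),\\
\partial_\tau\psi_\tau(u)&=\dot\Gamma(u+\tau)-\partial_1\phi(\eta-\tau,u+\eta).
\end{align*}
By \eqref{shift}--\eqref{single} and \eqref{Bbound},
\begin{equation}\label{psi}
[\psi_\tau]\le B+qD=D-1,\qquad\|\psi_\tau\|+\|\partial_\tau\psi_\tau\|\le C .
\end{equation}
In particular $\|\psi_\tau-\psi_0\|\le C\eta$.

\emph{Step 3: a cell with a pulse.} By \eqref{psi},
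\[
2\Lambda\eta\,A_{\pm,s}v=e^{\psi_0}+e^{\psi_\eta}\pm\eta(\partial_s\psi_s)e^{\psi_s}
=2e^{\psi_0}(1+\zeta),\qquad\|\zeta\|\le C\eta .
\]
If $\eta_0$ is small, then $1+\zeta>0$ and $[\log(1+\zeta)]\le1$. Thus $A_{\pm,s}v$ is positive, and $[\log A_{\pm,s}v]\le(D-1)+1=D$.

\emph{Step 4: a cell without a pulse.} Since $1/\Lambda=\varepsilon\eta$,
\[
A_{\mathrm{off}}v=e^{\phi(\cdot+\eta)}(1-\varepsilon\eta\,\zeta),\qquad
\zeta=(e^{\psi_0}+e^{\psi_\eta})e^{-\phi(\cdot+\eta)},\qquad\|\zeta\|\le C .
\]
For small $\varepsilon$ this function is positive, and \eqref{shift} gives
\[
[\log A_{\mathrm{off}}v]\le e^{-\gamma\eta}D+C\varepsilon\eta .
\]
Now $1-e^{-\gamma\eta}\ge(1-e^{-\gamma})\eta$. The right side is therefore at most $D$ as soon as $C\varepsilon\le(1-e^{-\gamma})D$, a condition that does not involve $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\eta=\min(\delta,\eta_0)$ and $\Lambda=1/(\varepsilon\eta)$. For $\delta\le1$ this gives the stated bound on $\Lambda$. A separated configuration has at most one point in each cell. By Lemma \ref{mixture}, $P_L$ is then a mixture of the laws in Lemma \ref{rods}. Hence $P_L=\e\,Q_{X_L}$ for a random element $X_L$ of $\mathcal X_\Lambda$.

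Let $\bar X_L(t)=X_L(t+U)$, with $U$ independent and uniform on $[0,L)$. Along a subsequence of $L=m\eta\to\infty$, $\bar X_L$ converges in law to some $X$ in the compact set $\mathcal X_\Lambda$. A shift by $t$ changes the law of $\bar X_L$ by $O(|t|/L)$ in total variation, so $X$ is stationary.

Let $F\ge0$ be a bounded continuous function of the configuration that depends only on a bounded interval. Lemma \ref{compare} and the stationarity of $P$ give
\[
\e\,Q_{\bar X_L}(F)\le C_1P(F)+O(1/L).
\]
By Lemma \ref{cont} it follows that $\e\,Q_X\le C_1P$. A stationary law that is absolutely continuous with respect to an ergodic one coincides with it. Thus $\e\,Q_X=P$.

Finally, $P$ is an extreme point of the stationary laws. Almost every ergodic component of the law of $X$ therefore generates $N$ as well.
\end{proof}

\section{Proof of Theorem \ref{order}}
\label{C}

Finiteness and the upper bound follow from Theorem \ref{main} and Example \ref{markov}. For the lower bound, suppose that $\delta_n\to0$ and that $N_{\delta_n}$ is generated by an input $X_n\le\Lambda_n$, with $a_n=\delta_n\Lambda_n\to0$. We show that $f(y|x)$ does not depend on $x$.

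Let $\Pi_n$ be the process of all Poisson points, accepted or not. Given $X_n$, a point is rejected with probability at most $a_n$. Hence $(1-a_n)\e X_n(0)\le1/\e Y_1$, and the rejected points have intensity at most $a_n\e X_n(0)\to0$. By the Palm inversion formula, $N_{\delta_n}$ converges in distribution to $N_0$. So does $\Pi_n$.

The random measures $X_n(t)\,dt$ have bounded intensities, so a subsequence converges in law to a stationary random measure $\xi$. Passing to the limit in the Laplace functionals shows that $N_0$ is a Cox process directed by $\xi$.

The conditional firing rate of $N_0$ is bounded by a constant $\bar h$. For an interval $I$, the $k$-th factorial moment of $N_0(I)$ is thus at most $(\bar h|I|)^k$. This moment equals $\e\,\xi(I)^k$. Letting $k\to\infty$ gives $\xi(I)\le\bar h|I|$ almost surely. Hence $\xi=X(t)\,dt$ for a bounded stationary process $X$.

We conclude by letting spikes coalesce, a device also used by \citet{Petrillo}. Let $\pi$ be the stationary density of $(Y_i)$, which is continuous and positive. Formula \eqref{palm} with $\delta=0$ reads
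\begin{equation}\label{cox}
\pi(y_1)\prod_{i=2}^kf(y_i|y_{i-1})
=\frac1{\e X(0)}\,\e\Big[\prod_{i=0}^kX(l_i)\,\exp\Big(-\int_0^{l_k}X\Big)\Big].
\end{equation}
By stationarity, $\e|X(t)-X(0)|=\e\int_0^1|X(s+t)-X(s)|\,ds\to0$ as $t\to0$. Both sides of \eqref{cox} are therefore continuous, and the identity holds on all of $[0,\infty)^k$.

Put $\kappa=f(0|0)$ and take all $y_i=0$. Then $\e X(0)^{k+1}=\pi(0)\kappa^{k-1}\e X(0)$ for $k\ge1$, and so
\[
\e\big[X(0)^2(X(0)-\kappa)^2\big]=0 .
\]
Thus $X(t)^2=\kappa X(t)$ almost surely for each $t$, as in the two-valued rates found by \citet{Kingman}. Comparing \eqref{cox} at $(x,0,y)$ and at $(x,y)$ now gives
\[
f(0|x)f(y|0)=\kappa f(y|x).
\]
Integration in $y$ yields $f(0|x)=\kappa$, and hence $f(y|x)=f(y|0)$. \qed

\section{Proof of Theorem \ref{example}}
\label{D}

\emph{Part (i).} For $|\alpha|<1$ the density \eqref{fgm} has the form \eqref{kernel}, so $\Lambda_\alpha(\delta)<\infty$.

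Conversely, suppose that an input bounded by $\Lambda$ generates the train. Compare \eqref{palm} at $(x,y,y')$ and at $(x,y+y'+\delta)$. The second configuration is the first with the spike $l_2$ removed. The integrands differ by the factor $X(l_2)\exp\int_{l_2}^{l_2+\delta}X\le\Lambda e^{\Lambda\delta}$. Hence
\[
f(y|x)f(y'|y)\le\Lambda e^{\Lambda\delta}f(y+y'+\delta\,|\,x)
\]
almost everywhere, and everywhere by continuity. Choose $y=\log2$, so that $b(y)=0$, and let $y'\to\infty$. We get
\[
1\le\Lambda e^{(\Lambda-1)\delta}\{1-\alpha b(x)\}.
\]
The supremum of $\alpha b(x)$ is $|\alpha|$. This proves \eqref{blow}, which is impossible for $|\alpha|=1$.

\medskip\noindent
\emph{Part (ii).} For $\alpha=0$ the input $X\equiv1$ works, and \eqref{blow} gives $\Lambda\ge1$.

Let $\alpha>0$. Suppose that the train is generated by an input bounded by $\Lambda$, where $a=\delta\Lambda$ satisfies $ae^{a+1}<1$. We first show that such an input always makes an even number of spikes more likely than an odd one. This is a version of the $1/e$ non-oscillation criterion for delay equations \citep{GL}.

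Fix $r\in\mathcal X_\Lambda$ and $L$. Let $\psi(t)$ be the mean of $(-1)^{N[t,L]}$ for a neuron that is ready at $t$. Then $\psi=1$ on $[L,\infty)$. Conditioning on the first spike shows that $\psi$ is Lipschitz and that
\[
\psi'(t)=r(t)\{\psi(t)+\psi(t+\delta)\}\quad\text{for a.e. }t<L .
\]
Put $\beta=\Lambda+1/\delta$, so that $\Lambda(1+e^{\beta\delta})<\beta$. Let $t_0\le L$ be the infimum of the $t$ such that, on $[t,\infty)$, $\psi>0$ everywhere and $\psi'\le\beta\psi$ a.e. If $t_0$ were finite, we would have $\psi(t_0)>0$ and $\psi(t_0+\delta)\le e^{\beta\delta}\psi(t_0)$. By continuity,
\[
0<\Lambda\{\psi(t)+\psi(t+\delta)\}<\beta\psi(t)
\]
near $t_0$, which contradicts the definition of $t_0$. So $\psi>0$ everywhere.

Let $V_c(L)$ be the Palm mean of $(-1)^{N(0,L]}$ when the ISI ending at $0$ satisfies $\alpha b(Y_0)=c$. Conditioning also on $X$, as in Appendix \ref{A}, we get $V_c(L)\ge0$ for almost every $c\in[-\alpha,\alpha]$. By \eqref{fgm}, $V_c$ is affine in $c$. Hence $V=V_{-\alpha}$ is nonnegative. We show that its Laplace transform $\hat V(\sigma)$ contradicts this.

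Put $s=\sigma+1$, $\kappa=e^{-\sigma\delta}$ and $m_k=\int_0^\infty b(y)^ke^{-sy}dy$. Explicitly,
\[
m_0=\frac1s,\qquad m_1=\frac2{s+1}-\frac1s,\qquad m_2=\frac1s-\frac4{(s+1)(s+2)} .
\]
Given $c$, the row vector $e^{-\sigma T_1}(1,\alpha b(Y_1))$ has mean $(1,c)F$, where
\[
F=\kappa\begin{pmatrix}m_0&\alpha m_1\\ m_1&\alpha m_2\end{pmatrix}.
\]
The $n$-th spike time $l_n$ therefore has transform $(1,c)F^n(1,0)^\top$. Since
\[
(-1)^{N(0,L]}=1+2\sum_{n\ge1}(-1)^n\one\{l_n\le L\},
\]
we obtain, for large $\sigma$,
\[
\hat V(\sigma)=\frac{2E(\sigma)-1}{\sigma},\qquad
E(\sigma)=(1,-\alpha)(I+F)^{-1}(1,0)^\top=\frac1{d}\Big(1+\frac{2\kappa\alpha s}{(s+1)(s+2)}\Big).
\]
Here
\[
d=\det(I+F)=1+\frac\kappa s+\kappa\alpha m_2+\frac{4\kappa^2\alpha}{s(s+1)^2(s+2)} .
\]

For $s>0$, every term of $d$ is positive. For $-1<s<0$ we have $\kappa>1$, so $1+\kappa/s$ is negative, and so are the other two terms. At $s=0$, $d$ has a simple pole and the numerator of $E$ is regular. At $s=-1$, $d$ has a double pole and the numerator has a simple one. Thus $E$ is analytic at every real $\sigma\ge-2$, and $E(-1)=E(-2)=0$. Also $E(0)=1/2$. It follows that $\hat V$ continues analytically to every real $\sigma\ge-2$, with
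\[
\hat V(-1)=1,\qquad\hat V(-2)=1/2 .
\]
For a nonnegative function, a finite abscissa of convergence of the Laplace integral is a singular point of the transform \citep[Chapter II, Theorem 5b]{Widder}. The integral therefore converges at $\sigma=-2$. Since $V\ge0$, this forces $\hat V(-2)\ge\hat V(-1)$, a contradiction. Hence $ae^{a+1}\ge1$. \qed

\end{document}
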